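\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bu}{\bar{u}}
\newcommand{\bn}{\bar{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\title{A Zeroth-Order Perceptron Theorem for\\ Bandit Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic zeroth-order (SZO) methods can train a structured predictor directly on the loss of its highest-scoring output. This loss is discontinuous, and stationarity guarantees for its smoothing do not imply that anything is learned. We prove a global guarantee. On linearly separable data under exact-match loss, the function comparison rule of Sokolov et al.\ with a randomized perturbation radius makes $\tilde{\bigO}(\bn/(\omega\gamma^2))$ expected mistakes in total, without seeing feature values or outputs. Here $\bn$ bounds the number of active features, $\gamma$ is the margin, and $\omega$ is the probability that random weights predict correctly. For $\bn$ up to order $1/\gamma^2$, this is optimal up to logarithms among all methods with two evaluations per input. In contrast, methods that use one evaluation per input, or exponentially accurate values and gradients of the smoothed risk, need exponentially many queries. For token-wise sequence labeling, where $\omega$ is exponentially small, a second comparison rule learns from sentence-level Hamming loss in polynomial time.
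\end{abstract}

\section{Introduction}

Stochastic zeroth-order (SZO) optimization learns from loss values observed at randomly perturbed parameters \cite{FlaxmanETAL:05,NesterovSpokoiny:17}. In structured prediction, it allows training on the quantity that is measured at test time, the task loss of the maximum-a-posteriori (MAP) output, with the decoder treated as a black box. Sokolov et al.\ \cite{SokolovETAL:18} proposed to perturb only the features that are active on the current input, and tested three update rules: a two-point difference, a one-point rule with a baseline, and a Boolean function comparison. Their theory covers stationary points of smoothed Lipschitz losses under the first rule. Their experiments use the discontinuous MAP loss, whose non-asymptotic analysis they left open.

A stationarity bound would say little about learning in this setting. The MAP loss is piecewise constant and invariant under rescaling of the weights. Its smoothed gradient therefore tends to zero along almost every ray, however bad the predictions on that ray are. What one would like is an analogue of the perceptron theorem \cite{Novikoff:62,Collins:02}, which says that if good weights exist, they are found after a bounded number of mistakes.

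This paper proves such a theorem. It holds for the function comparison rule, once the perturbation radius is drawn from a suitable heavy-tailed distribution and the weights are kept in the unit ball (Theorem~\ref{thm:upper}). Up to logarithms, the bound is the perceptron's $1/\gamma^2$, multiplied by the number $\bn$ of active features and by the cost $1/\omega$ of guessing a correct output. It depends neither on the total number of features nor on the number of rounds. We show that the product of all three factors is necessary (Theorem~\ref{thm:lower}). We then show that the result is out of reach for the usual approach to SZO, which is to estimate the gradient of a smoothed risk. There are separable problems that the comparison rule solves from $\tilde{\bigO}(n^2)$ inputs, but on which querying the risk or its smoothed gradients takes $e^{\Omega(n)}$ queries (Theorem~\ref{thm:sep}). Finally, we give a comparison rule that uses partial credit to avoid an exponential dependence on sentence length (Theorem~\ref{thm:parts}).

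\section{Related Work}

Smoothing of discontinuous objectives was studied in \cite{ErmolievETAL:95}. Recent work proves almost sure convergence of the smoothed gradient to zero \cite{AndrieuETAL:25} and finite-time bounds on its norm \cite{MiasojedowZakrzewski:26}. The global results of \cite{MiasojedowZakrzewski:26} require smoothness and the Polyak--{\L}ojasiewicz condition. Comparison-based methods have global guarantees for a fixed convex objective or a monotone transform of one \cite{YueJoachims:09,GolovinETAL:20,SahaETAL:21}. Scheinberg and Xiong \cite{ScheinbergXiong:26} allow discontinuities, but work with a single preference relation that has no plateaus and can be queried repeatedly. Our losses consist of plateaus and change after every comparison. For Lipschitz convex losses, the advantage of two evaluations per sample over one is only polynomial \cite{FlaxmanETAL:05,DuchiETAL:15}.

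Bandit versions of the perceptron \cite{KakadeETAL:08,BeygelzimerETAL:19} build their updates from the feature vector, which an SZO learner does not see. The closest model is evolvability, where a learner observes approximate risks of its hypotheses. Feldman showed that under 0/1 loss such a learner cannot efficiently learn general halfspaces \cite{Feldman:08}, and has complexity $(n/k)^{\Omega(k)}$ for conjunctions of size $k$ at error $2^{-k}/6$ \cite{Feldman:11}. His positive result for large-margin halfspaces replaces the 0/1 loss by a smooth loss of real-valued predictions \cite{Feldman:11}. Theorem~\ref{thm:sep} is in the spirit of these lower bounds. It concerns queries in weight space and large output spaces, and is exponential at constant error and inverse polynomial margin.

Several of our tools have precedents. Heavy-tailed and multi-scale perturbations appear in \cite{YaoETAL:99,GolovinETAL:20}. Lee and Valiant \cite{LeeValiant:16} optimize star-convex functions by relating the derivatives of a Gaussian blur in its mean and in its width, and by trying widths over many scales. Lemma~\ref{lem:drift} combines that idea with Gaussian isoperimetry. The proof of Theorem~\ref{thm:lower} uses the coordinate-wise information bounds familiar from communication-constrained estimation \cite{AcharyaETAL:23}.

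\section{Sparse Zeroth-Order Optimization for Discontinuous Objectives}

\subsection{Problem Statement}

An input $x$ has a finite set $\Y(x)$ of at least two outputs, with features $\phi(x,y)\in\R^n$ and a correct output $y^\ast$. The weights under which MAP prediction is correct form an open convex cone
\begin{align}
C_x=\{w\in\R^n:\ w^\top(\phi(x,y^\ast)-\phi(x,y))>0\ \text{ for all } y\ne y^\ast\},
\label{eq:cone}
\end{align}
where ties count as errors. In this section the loss is the exact-match loss $F(w,x)=\one\{w\notin C_x\}$. For random inputs, $f(w)=\E_x[F(w,x)]$ is the risk.

Following \cite{SokolovETAL:18}, feature $i$ is \emph{active} on $x$ if $\phi_i(x,y)\neq0$ for some $y$, and $\bn(x)$ is the number of active features. A sparse perturbation $\bu$ has independent standard Gaussian entries on the active features and zeros elsewhere. We write $B(w,r)$ for the open Euclidean ball and make two assumptions on all inputs:
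\begin{align}
&\text{\emph{Margin} } \gamma: && B(w^\ast,\gamma)\subseteq C_x \text{ for one fixed } w^\ast \text{ with } \norm{w^\ast}\le1, \label{eq:margin}\\
&\text{\emph{Coverage} } \omega: && \Pr(\bu\in C_x)\ge\omega. \label{eq:cover}
\end{align}
Condition \eqref{eq:margin} is the assumption of the structured perceptron. It holds with $\gamma=\delta/R$ if a unit vector scores $y^\ast$ at least $\delta$ above all other outputs and feature differences have norm at most $R$. For $K$-class classification with one weight block per class, symmetry gives $\omega=1/K$. Since $0\notin C_x$, we have $\gamma\le1$ and $\omega\le1/2$. Throughout,
\[
\Lambda:=\ln\frac{8}{\omega\gamma}>2 .
\]

In round $k$ an input $x_k$ is chosen, possibly by an adversary who knows the past. The learner is told only which features are active. It then evaluates $F(\cdot,x_k)$ at one or two weight vectors of its choice. Every evaluation with loss $1$ counts as a \emph{mistake}, including exploratory ones.

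We use the Gaussian isoperimetric inequality \cite{Borell:75,SudakovTsirelson:78}. Let $\Phi$ be the standard normal distribution function. For a standard Gaussian vector $u$, a Borel set $S$, and $r>0$,
\begin{align}
\Pr(\mathrm{dist}(u,S)<r)\ge\Phi\big(\Phi^{-1}(\Pr(u\in S))+r\big).
\label{eq:iso}
\end{align}
We also use the elementary bound $\Phi'(a)\ge\Phi(a)/2$ for $a\le0$.

\subsection{Convergence Analysis}

The function comparison rule moves along a perturbation whenever the perturbation lowers the loss. With a fixed radius, the mean step points toward the nearby mass of $C_x$, which need not lie in the direction of $w^\ast$. We therefore draw the radius at random, independently of the perturbation:
\begin{align}
\mu=\frac{\gamma}{2t},\qquad t \text{ has the Gamma density } \frac{t^{\nu-1}e^{-t}}{\Gamma(\nu)},\qquad \nu=\frac1\Lambda .
\label{eq:radius}
\end{align}
The first Lemma shows that the mean step then makes progress for every convex set containing $B(w^\ast,\gamma)$, in proportion to the probability of taking a step.

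\begin{lemma}
\label{lem:drift}
Let $C\subset\R^s$ be open and convex, with $B(w^\ast,\gamma)\subseteq C$ and $w\notin C$. Let $u\sim\N(0,I_s)$, let $\mu$ follow \eqref{eq:radius}, and let $A$ be the event $w+\mu u\in C$. Then
\[
\E\Big[\one_A\,\frac{u^\top(w^\ast-w)}{\mu}\Big]\ge\nu\Pr(A).
\]
\end{lemma}
\begin{proof}
For fixed $\mu$ put $P(w,\mu)=\Pr(w+\mu u\in C)$. This function is smooth, and $\nabla_wP=\E_u[\one_Au/\mu]$. Since $C$ lies on one side of a hyperplane through $w$, we have $0<P(w,\mu)\le1/2$.

Let $0<\theta<1$. If $z=c+e$ with $c\in C$ and $\norm e<\theta\gamma/(1-\theta)$, then convexity gives
\[
(1-\theta)z+\theta w^\ast=(1-\theta)c+\theta\Big(w^\ast+\frac{1-\theta}{\theta}e\Big)\in C.
\]
Applying this to $z=w+\mu u$ and using \eqref{eq:iso} yields
\[
P\big(w+\theta(w^\ast-w),(1-\theta)\mu\big)\ge\Phi\Big(\Phi^{-1}(P(w,\mu))+\frac{\theta\gamma}{(1-\theta)\mu}\Big).
\]
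The two sides agree at $\theta=0$. Comparing their derivatives there gives
\[
\nabla_wP^\top(w^\ast-w)-\mu\,\partial_\mu P\ \ge\ \frac{\gamma}{\mu}\,\Phi'(\Phi^{-1}(P))\ \ge\ \frac{\gamma}{2\mu}P .
\]
In terms of $p(t)=P(w,\gamma/(2t))$, this reads
\begin{align}
\nabla_wP^\top(w^\ast-w)\ge t\,p(t)-t\,p'(t).
\label{eq:pointwise}
\end{align}
The function $tp'(t)=-\E_u[\one_A(\norm u^2-s)]$ is bounded, and $t^\nu e^{-t}p(t)$ vanishes at $0$ and at $\infty$. Integration by parts therefore gives $\E[-tp'(t)]=\E[(\nu-t)p(t)]$. Hence the right-hand side of \eqref{eq:pointwise} has expectation $\nu\,\E[p(t)]=\nu\Pr(A)$.
\end{proof}

The second Lemma shows that steps are taken often enough, and that their second moment is also proportional to $\Pr(A)$. The latter fact is what allows a constant learning rate and a finite number of mistakes.

\begin{lemma}
\label{lem:moment}
In Lemma~\ref{lem:drift}, suppose also that $C$ is a cone with $\Pr(u\in C)\ge\omega$, and that $\norm w\le1$. Then
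\[
\Pr(A)\ge\frac\omega8,\qquad \E\Big[\one_A\frac{\norm u^2}{\mu^2}\Big]\le\frac{100\Lambda^3s}{\gamma^2}\Pr(A).
\]
\end{lemma}
\begin{proof}
The total variation distance between $\N(0,I)$ and $\N(v,I)$ is at most $\norm v/2$. Since $C$ is a cone, $p(t)=\Pr(u+2tw/\gamma\in C)\ge\omega-t/\gamma$. This is at least $\omega/2$ for $t\le t_0:=\omega\gamma/2$. From $t_0\le1/4$, $t_0^\nu\ge1/e$ and $\Gamma(1+\nu)\le1$ we get
\[
\Pr(t\le t_0)\ge\frac{e^{-t_0}t_0^\nu}{\Gamma(1+\nu)}\ge e^{-5/4}>\frac14,
\]
which proves the first claim.

The variable $t$ is stochastically dominated by a standard exponential, so $\E[t^{2\Lambda}]^{1/\Lambda}\le4\Lambda^2$. By Minkowski's inequality, $\E[\norm u^{2\Lambda}]^{1/\Lambda}\le s\,\E[|u_1|^{2\Lambda}]^{1/\Lambda}\le2\Lambda s$. H\"older's inequality and independence give
\[
\E\Big[\one_A\frac{4t^2\norm u^2}{\gamma^2}\Big]\le\frac{32\Lambda^3s}{\gamma^2}\Pr(A)^{1-1/\Lambda}.
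\]
The second claim follows because $\Pr(A)\ge e^{-\Lambda}$ and $32e<100$.
\end{proof}

We analyze the following SZO algorithm with Random-radius Comparisons (SZO-RC), in which $\Pi$ is the projection onto the closed unit ball. The projection only rescales the weights, so it can be maintained as one scalar. A round then costs at most two decoder calls and $\bigO(\bn(x_k))$ further operations.

\begin{algorithm}[H]
\caption{SZO-RC}
\label{alg:rc}
\begin{algorithmic}[0]
\STATE Input: margin $\gamma$, coverage $\omega$. Initialize $w_0=0$.
\FOR{$k\ge0$}
\STATE Set $h_k=\gamma^2/(100\Lambda^4\bn(x_k))$ and $w_{k+1}=w_k$. Evaluate $F(w_k,x_k)$.
\IF{$F(w_k,x_k)>0$}
\STATE Draw $\bu_k$, and draw $\mu_k$ according to \eqref{eq:radius}.
\STATE If $F(w_k+\mu_k\bu_k,x_k)<F(w_k,x_k)$, set $w_{k+1}=\Pi\big(w_k+\frac{h_k}{\mu_k}\bu_k\big)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
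\label{thm:upper}
On any adaptively chosen sequence of inputs satisfying \eqref{eq:margin} and \eqref{eq:cover}, Algorithm~\ref{alg:rc} has
\[
\E\Big[\sum_{k\ge0}\frac{F(w_k,x_k)}{\bn(x_k)}\Big]\le M:=\frac{800\Lambda^5}{\omega\gamma^2}.
\]
In particular, if $\bn(x_k)\le\bn$ for all $k$, its expected total number of mistakes is at most $2\bn M$.
\end{thm}
\begin{proof}
Condition on the past and on $x_k$. If $F(w_k,x_k)=0$, the weights do not change. Otherwise we apply both Lemmas in the space of the $s=\bn(x_k)$ active coordinates. This is possible because membership in $C_{x_k}$ depends only on these coordinates. The projection does not increase the distance to $w^\ast$, so
\begin{align*}
\E\norm{w_{k+1}-w^\ast}^2-\norm{w_k-w^\ast}^2
&\le-\frac{2h_k}{\Lambda}\Pr(A)+h_k^2\,\frac{100\Lambda^3s}{\gamma^2}\Pr(A)\\
&=-\frac{h_k}{\Lambda}\Pr(A)\le-\frac{h_k\omega}{8\Lambda}=-\frac{1}{Ms}.
\end{align*}
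The bound follows by summing over $k$, since $\norm{w_0-w^\ast}\le1$. A round contains at most $2F(w_k,x_k)$ mistakes.
\end{proof}

For i.i.d.\ inputs, Theorem~\ref{thm:upper} bounds the unsmoothed risk.

\begin{corr}
\label{cor:risk}
Let the inputs be i.i.d., and let $\hat w$ be drawn uniformly from $w_0,\dots,w_{N-1}$. If $\bn(x)\le\bn$ for all $x$, then $\E[f(\hat w)]\le\bn M/N$. If only $\E_x[\bn(x)]\le\bn$, then $\E[f(\hat w)]\le\sqrt{\bn M/N}$.
\end{corr}
\begin{proof}
We have $N\,\E[f(\hat w)]=\E\sum_{k<N}F(w_k,x_k)$. This gives the first claim. The second follows by writing $F=\sqrt{F/\bn(x_k)}\cdot\sqrt{\bn(x_k)}$ and applying the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lower Bounds}

Theorem~\ref{thm:upper} is tight up to powers of $\Lambda$, jointly in all three parameters. The proof is in the supplementary material.

\begin{thm}
\label{thm:lower}
There are absolute constants $c_0,c_1>0$ such that the following holds whenever $\omega\le1/4$ and the integer $\bn$ satisfies $c_1\Lambda^5\le\bn\le1/(4\gamma^2)$. For every randomized learner with at most two evaluations per round, there is a fixed sequence of inputs with $\bn$ active features each, margin $\gamma$ and coverage $\omega$, on which its expected number of mistakes is at least
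\[
\frac{c_0\,\bn}{\omega\gamma^2\Lambda^6}.
\]
\end{thm}

Next we show that evaluating the same input twice is essential. A \emph{one-point query} at $w$ returns $F(w,x)$ for a fresh random input. A \emph{risk query} consists of a distribution $\pi$ on $\R^n$ and a function $\psi$ with $\E_\pi[\psi^2]\le1$. It returns $\E_{w\sim\pi}[\psi(w)f(w)]$, up to an arbitrary error within a given tolerance. Examples are $f(w)$, the Gaussian smoothing $f_\mu(w)=\E[f(w+\mu u)]$, and the scaled derivatives $\mu\,\partial_if_\mu(w)=\E[u_if(w+\mu u)]$, for any $w$ and $\mu$.

\begin{thm}
\label{thm:sep}
There is $c>0$ such that, for all large $n$, there is a finite family of input distributions with margin $1/(50\sqrt n)$ and coverage $10^{-4}$ that has the following property. Let a randomized algorithm make at most $e^{cn}$ one-point queries and risk queries of tolerance $e^{-cn}$. Then, for some member of the family and some valid answers to the risk queries, its output satisfies $f(\hat w)\ge1/2000$ with probability at least $0.99$.
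\end{thm}
\begin{proof}
We mix two kinds of inputs that agree on $w^\ast$, but whose information about $w^\ast$ cancels in the risk.

\emph{Construction.} Let $d=n-2$ and write $w=(a,b,g)\in\R\times\R\times\R^d$. For $a>0$ and a hidden vector $v\in\{\pm1/\sqrt d\}^d$, put
\[
\xi=\frac{8b}{a},\qquad z=\frac{g}{a\sqrt d},\qquad Q=\xi^2+\norm z^2,\qquad \tau=v^\top z .
\]
An open polytope in the coordinates $(\xi,z)$, together with $a>0$, is defined by finitely many strict homogeneous linear inequalities in $w$. It is therefore a cone of the form \eqref{eq:cone}, with one wrong output per inequality. Adding a common vector to the features of all outputs makes every feature active without changing the cone. We may thus describe inputs by polytopes.

Fix an open polytope $D$, independent of $v$, with $\{Q\le60\}\subset D\subset\{Q<64\}$. Let $\Psi$ be the distribution function of the symmetric triangular density on $[3,5]$, and define
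\[
G(\xi,z)=25(Q-4)+\Psi(\xi+7\tau).
\]
The first term has Hessian $50I$. The gradient of the second is $50$-Lipschitz, since $\Psi'$ is $1$-Lipschitz and $1+7^2=50$. So $G$ is convex, and $G\le1501$ on $D$. Let $\tilde G$ be a maximum of finitely many tangent planes of $G$, with $G-e^{-n}\le\tilde G\le G$ on $D$. A random input is
\begin{align*}
&D\cap\{\xi+7\tau>\theta\},\quad \theta\sim\Psi, &&\text{with probability } 1/1502,\\
&D\cap\{\tilde G<\eta\},\quad \eta\text{ uniform on }[0,1501], &&\text{with probability } 1501/1502.
\end{align*}

\emph{Margin.} On the ball of radius $1/4$ around $(\xi,z)=(0,v)$ we have $\xi+7\tau>5$ and $G<0$, so every input contains this ball. Moving $w=(1,0,\sqrt d\,v)$ by less than $1/50$ moves $(\xi,z)$ by at most $8/49<1/4$. Normalizing this $w$ gives margin at least $1/(50\sqrt n)$.

\emph{Coverage.} Let $w$ be standard Gaussian. For large $d$, the event that $a\in[1,1.1]$, $\norm g^2\le2d$ and $|v^\top g|\le\sqrt d/7$ has probability at least $0.01$. On it, $\norm z^2\le2$ and $|\tau|\le1/7$. If also $8b\in[7,7.5]$, then $w$ lies in every polytope of the first kind. If instead $|8b|\le0.9$, it lies in every polytope of the second kind. Each of these two events has probability above $0.01$ and is independent of $(a,g)$.

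\emph{Cancellation.} Let $f^v$ be the risk. It equals $1$ outside the cone of $D$, and inside it equals
\[
f^v=\frac{1-\Psi(\xi+7\tau)+\tilde G_+}{1502}.
\]
Suppose that $|\tau|\le1/7$. Then $\Psi(\xi+7\tau)>0$ forces $\xi>2$ and hence $Q>4$. It follows that $G_+=25(Q-4)_++\Psi(\xi+7\tau)$, so $f^v$ is within $e^{-n}$ of
\[
f^\circ:=\frac{1+25(Q-4)_+}{1502}.
\]
Extend $f^\circ$ by $1$ outside the cone of $D$. This function does not depend on $v$, and $f^\circ\ge1/1502$. For uniform $v$ and any fixed point of $D$, Hoeffding's inequality and $\norm z<8$ give $\Pr(|\tau|>1/7)\le2e^{-d/6272}$. For a small enough $c$ and large $n$ we conclude that
\begin{align}
\E_v\big[(f^v(w)-f^\circ(w))^2\big]\le e^{-4cn}\qquad\text{for every } w\in\R^n.
\label{eq:close}
\end{align}

\emph{Simulation.} Run the algorithm with exact risk answers for $f^\circ$, and with Bernoulli$(f^\circ(w))$ answers to one-point queries. This run is independent of $v$. By \eqref{eq:close}, each one-point answer can be coupled with an answer for $f^v$ so that the two differ with probability at most $e^{-2cn}$. By \eqref{eq:close} and the Cauchy--Schwarz and Markov inequalities, each risk answer is within tolerance for $f^v$ except with probability $e^{-2cn}$. The same bound applies to the event $|f^v(\hat w)-f^\circ(\hat w)|>e^{-cn}$.

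Let the oracle for $f^v$ return the answer for $f^\circ$ whenever it is within tolerance, and the exact answer otherwise. With probability at least $1-2e^{-cn}$ the two runs coincide and $f^v(\hat w)\ge1/1502-e^{-cn}$. Since this holds on average over $v$, it holds for some $v$.
\end{proof}

By Corollary~\ref{cor:risk}, Algorithm~\ref{alg:rc} reaches expected risk $\epsilon$ on every member of this family from $\tilde{\bigO}(n^2/\epsilon)$ inputs.

\section{Algorithms for Bandit Structured Prediction}

\paragraph{Update Rules.} Theorems~\ref{thm:upper} and~\ref{thm:sep} distinguish the three rules of \cite{SokolovETAL:18}. The baseline rule makes one-point queries, so it needs exponentially many inputs in the worst case, for any choice of baseline, radii and learning rates. The two-point difference rule estimates $\nabla f_\mu$. Theorem~\ref{thm:sep} does not constrain the sampling noise of this rule, but it shows that following the estimated gradient fails even when the estimation error is exponentially small. At radius $\mu$, the comparison rule has mean direction
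\[
\E_{x,\bu}\Big[F(w,x)\,\big(1-F(w+\mu\bu,x)\big)\,\frac{\bu}{\mu}\Big].
\]
This involves a product of two losses on the same input, which the risk does not determine. The factor $F(w,x)$ restricts the update to inputs that are currently wrong, as in the perceptron.

\paragraph{Sequence Labeling with Partial Credit.} For a sentence of $L$ tokens with $K$ labels each, the coverage can be as small as $K^{-L}$ or less. Task losses such as the Hamming loss give partial credit, but their sublevel sets are not convex, so Lemma~\ref{lem:drift} does not apply. We treat them in the following model.

An input has at most $L$ \emph{parts}. Part $j$ is predicted correctly on a cone $C_{x,j}$ of the form \eqref{eq:cone}, which depends only on the active features of $x$ and satisfies \eqref{eq:margin} and \eqref{eq:cover}. The loss is
\begin{align}
F(w,x)=\Delta_x\big(\{j:\ w\in C_{x,j}\}\big).
\label{eq:parts}
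\end{align}
The set function $\Delta_x$ is unknown and may vary with $x$. We require only that it is strictly decreasing under inclusion and is zero when all parts are correct. This covers the Hamming loss of a tagger that labels each token by its own argmax over context features conjoined with labels. The coverage is then $1/K$, whatever the sentence length. For binary labels it also covers non-decomposable losses such as $1-\mathrm{F1}$ with add-one smoothing.

The idea is to exchange the roles of weights and perturbation. From \emph{any} base point $b$, a move in direction $w^\ast$ keeps all correct parts correct. We therefore test whether a short move from a random base point, in a direction close to $w_k$, makes the loss worse. If it does, we move $w_k$ away from that direction. The resulting algorithm with Directional Comparisons (SZO-DC) uses the parameters
\[
\rho=\frac{\omega\gamma}{128L\sqrt{\bn}},\quad
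\delta_1=\rho\gamma,\quad
\delta_0=\frac{\rho\epsilon\delta_1}{6},\quad
q=\exp\Big(-\frac{\delta_1\gamma}{8\sqrt{\bn}}\Big),\quad
h=\frac{\rho\epsilon\gamma^2}{3\bn^2}.
\]

\begin{algorithm}[H]
\caption{SZO-DC}
\label{alg:dc}
\begin{algorithmic}[0]
\STATE Input: $\gamma,\omega,L,\bn$, accuracy $\epsilon\in(0,1)$. Initialize $w_0=0$.
\FOR{$k\ge0$}
\STATE Draw $\bu_k$, and draw an integer $i\ge0$ with probability $(1-q)q^i$. Set $b=\bu_k+i\delta_1w_k$.
\STATE Draw $v$ uniformly from the unit sphere of the active coordinates.
\STATE Draw $\delta\in[\delta_0,\delta_1]$ with density proportional to $1/\delta$.
\STATE If $F(b+\delta(w_k+\gamma v),x_k)>F(b,x_k)$, set $w_{k+1}=\Pi\big(w_k-h\frac{\bn(x_k)}{\gamma}v\big)$. Otherwise set $w_{k+1}=w_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:parts}
On any adaptively chosen sequence of inputs with losses \eqref{eq:parts} and $\bn(x_k)\le\bn$, Algorithm~\ref{alg:dc} satisfies $\frac1N\sum_{k<N}\Pr(F(w_k,x_k)>0)\le\epsilon$ for all $N\ge N_0$, where
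\[
N_0=\bigO\Big(\frac{L^2\,\bn^{7/2}}{\omega^3\gamma^6\epsilon^2}\,\ln\frac{L\bn}{\omega\gamma\epsilon}\Big).
\]
\end{thm}

The proof is in the supplementary material. One Boolean comparison per sentence thus suffices to learn, in polynomial time, to label entire sentences correctly. The guarantee concerns the iterates and not the exploratory evaluations, and we have not optimized the exponents.

\paragraph{Models with Label Dependencies.} Theorem~\ref{thm:parts} cannot extend to all separable chain models. Suppose that transition constraints admit only the correct sequence $\mathtt{A}^L$ and the sequences $\mathtt{B}^j\mathtt{C}^{L-j}$ for $1\le j<L$. Let feature $j$ fire, with a hidden sign, only on the transition from $\mathtt B$ to $\mathtt C$ at position $j$. The margin is $1/\sqrt{L-1}$, and all wrong outputs have the same Hamming loss. An evaluation succeeds only if it guesses all $L-1$ signs, so any black-box learner needs $\Omega(2^L)$ evaluations.

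\section{Conclusion}

A black-box learner can minimize the discontinuous exact-match MAP loss globally on separable data. With two evaluations per input, the optimal number of mistakes is $\bn/(\omega\gamma^2)$ up to logarithms in the range of Theorem~\ref{thm:lower}, and sparse function comparison attains it. With one evaluation per input, or with access to the risk alone, the problem requires exponentially many queries. For discontinuous losses, the second evaluation therefore supplies information that variance reduction cannot replace.

Our positive results assume separability and exact comparisons. It remains open to determine the optimal rate under partial credit, and to find conditions on chain models, such as those used for chunking in \cite{SokolovETAL:18}, that exclude the example above.

\section*{Supplementary Material}
\appendix
\section{Theorems and Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
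\emph{Construction.} Write $s=\bn$ and set
\[
r=\lfloor\log_2(1/\omega)\rfloor-1,\qquad \beta=6\sqrt\Lambda,\qquad m=\Big\lfloor\frac{1}{4\gamma^2s}\Big\rfloor,\qquad N=\Big\lfloor\frac{c_2s^2}{\omega\Lambda^6}\Big\rfloor .
\]
We first choose the constant $c_2\le1$ small and then $c_1$ large. Note that $1\le r\le2\Lambda$, $2\omega\le2^{-r}<4\omega$, $m,N\ge1$, and $mN\le e^{4\Lambda}$.

There are $m$ disjoint blocks of $s$ features, presented one after another for $N$ rounds each. Each block has an independent uniform vector $v\in\{\pm1/\sqrt s\}^s$, and $w^\ast$ is the concatenation of these vectors divided by $\sqrt m$. An input of a block has $\phi(x,y^\ast)=0$ and $r$ wrong outputs with features $-a_1,\dots,-a_r$ on that block. The $a_j$ are drawn independently from $\N(\beta v,I_s)$, afresh in each round.

Call an input \emph{valid} if $a_j^\top v\ge1$ for all $j$ and the matrix $\Sigma=(a_i^\top a_j/s)_{ij}$ differs from $I_r$ by at most $1/(4r^2)$ in every entry. For a valid input, $\norm{a_j}\le2\sqrt s$, so the margin is at least $1/(2\sqrt{ms})\ge\gamma$. The eigenvalues of $\Sigma$ lie in $[1-\kappa,1+\kappa]$ with $\kappa=1/(4r)$. Comparing the density of $\N(0,\Sigma)$ with that of $\N(0,(1-\kappa)I_r)$ on the positive orthant shows that the coverage is at least
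\[
2^{-r}\Big(\frac{1-\kappa}{1+\kappa}\Big)^{r/2}\ge2^{-r}(1-2\kappa r)^{1/2}\ge\omega .
\]

We have $\Pr(a_j^\top v<1)\le e^{-12\Lambda}$. By Gaussian tails and Bernstein's inequality, each entry of $\Sigma-I_r$ is $\bigO(\Lambda/s+\sqrt{\Lambda/s})$ in absolute value except with probability $e^{-12\Lambda}$. This is at most $1/(4r^2)$ because $s\ge c_1\Lambda^5$. By a union bound, all $mN$ inputs are valid with probability at least $11/12$. We do not condition on this event until the end.

\emph{One round.} Fix a block, the learner's random bits, and all earlier blocks. We count only mistakes on first evaluations, so we may assume that the learner always evaluates twice. The past determines three vectors: the first query and the two possible second queries. Let $P_k$ be a $3\times s$ matrix with orthonormal rows whose span contains their restrictions to the block. The outcome $O_k\in\{0,1\}^2$ is a function of $P_ka_1,\dots,P_ka_r$, which are independent $\N(\beta\theta,I_3)$ vectors with $\theta=P_kv$. Let $p_o(\theta)$ be the probability of outcome $o$.

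Suppose that $\norm\theta\le\theta_0:=1/(4\beta r)$. Then each of the three queries succeeds with probability at most
\begin{align}
\Phi(\beta\theta_0)^r\le2^{-r}(1+\beta\theta_0)^r\le2^{-r}e^{1/4}\le\min\{2/3,\,6\omega\}.
\label{eq:success}
\end{align}
The three outcomes that contain a success thus have $p_o\le6\omega$, and the remaining outcome has $1-p_o\le18\omega$. In all four cases, $p_o\ln(1/p_o)=\bigO(\omega\Lambda)$.

The derivative of $p_o$ along a unit vector equals $\beta\sqrt r\,\E[Z\,\one\{O_k=o\}]$ for a standard normal variable $Z$. Jensen's inequality gives $\exp(\lambda\E[Z\mid O_k=o])\le e^{\lambda^2/2}/p_o$ for all $\lambda$. Therefore $\norm{\nabla p_o}\le\beta\sqrt r\,p_o\sqrt{2\ln(1/p_o)}$, and $\norm{\nabla\sqrt{p_o}}^2=\bigO(\omega\Lambda^3)$. Outcomes of probability zero can be ignored, since they have probability zero for every $\theta$. For $\theta,\theta'$ in the ball of radius $\theta_0$ we obtain
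\begin{align}
\sum_o\Big(\sqrt{p_o(\theta)}-\sqrt{p_o(\theta')}\Big)^2\le\bigO(\omega\Lambda^3)\,\norm{\theta-\theta'}^2 .
\label{eq:hellinger}
\end{align}

\emph{Information.} Consider a modified process in which $O_k$ is drawn using the projection of $P_kv$ onto the ball of radius $\theta_0$. It agrees with the true process until the first round with $\norm{P_kv}>\theta_0$. Let $\mathcal E$ be the event that such a round occurs in the block. This event has the same probability in both processes.

For a binary variable with prior $(\pi,1-\pi)$ and conditional outcome laws $p$ and $p'$, bounding relative entropy by $\chi^2$ shows that the mutual information is at most
\[
\sum_o\frac{\pi(1-\pi)(p_o-p'_o)^2}{\pi p_o+(1-\pi)p'_o}\le\sum_o\frac{(p_o-p'_o)^2}{p_o+p'_o}\le2\sum_o\big(\sqrt{p_o}-\sqrt{p'_o}\big)^2 .
\]
Flipping $v_i$ moves the projected parameter by at most $2\norm{P_ke_i}/\sqrt s$, and $\sum_i\norm{P_ke_i}^2=3$. Let $O$ be the sequence of outcomes in the block. Independence of the $v_i$, the chain rule and \eqref{eq:hellinger} give, in the modified process,
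\[
I(v;O)\le\sum_iI(v_i;O\mid v_{-i})=\sum_k\sum_iI(v_i;O_k\mid v_{-i},O_{<k})=\bigO\Big(\frac{\omega\Lambda^3N}{s}\Big)=\bigO\Big(\frac{c_2s}{\Lambda^3}\Big).
\]
If $v$ were independent of $O$, Hoeffding's inequality for each row of each $P_k$ would bound the probability of $\mathcal E$ by $6Ne^{-s\theta_0^2/6}\le e^{-s\theta_0^2/12}$. Here we used $\theta_0^2=\Omega(\Lambda^{-3})$, $s\ge c_1\Lambda^5$ and $N\le e^{4\Lambda}$. The data processing inequality for the indicator of $\mathcal E$ now yields
\[
\Pr(\mathcal E)\le\frac{I(v;O)+\ln2}{s\theta_0^2/12}\le\frac12
\]
for our choice of constants.

\emph{Conclusion.} In each round of the true process, $\norm{P_kv}\le\theta_0$ holds with probability at least $1/2$. In that case the first evaluation fails with probability at least $1/3$, by \eqref{eq:success}. So the expected number of first-evaluation mistakes is at least $mN/6$. Sequences with an invalid input contribute at most $mN/12$ to this expectation. Some valid sequence therefore forces at least $mN/12=\Omega(s/(\omega\gamma^2\Lambda^6))$ expected mistakes.
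\end{proof}

For Theorem~\ref{thm:parts}, fix a round and condition on the past and on $x_k$. Restrict all vectors to the $s=\bn(x_k)$ active coordinates, drop $x_k$ from the notation, and write $w=w_k$. With $b$ distributed as in Algorithm~\ref{alg:dc}, define
\[
V(d)=\Pr\nolimits_b\big(F(b+d)>F(b)\big),\qquad d\in\R^s .
\]
The law of $b$ is held fixed in everything that follows. We need two properties:
\begin{align}
&V(0)=0\quad\text{and}\quad |V(d)-V(d')|\le L\norm{d-d'}, \label{eq:lip}\\
&V(d+\theta w')\le V(d)\quad\text{for all }\theta>0,\ w'\in B(w^\ast,\gamma). \label{eq:mono}
\end{align}
For \eqref{eq:lip}, consider the points $b$ for which exactly one of $b+d$ and $b+d'$ lies in $C_j$. By convexity, they meet each line parallel to $d-d'$ in a set of length at most $2\norm{d-d'}$. Since $b$ is a mixture of Gaussians with identity covariance, they have probability at most $2\norm{d-d'}/\sqrt{2\pi}$. A union bound over the parts gives \eqref{eq:lip}. Property \eqref{eq:mono} holds because $C_j+\theta w'\subseteq C_j$ for every $j$.

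The next Lemma shows that a single wrong part is detected, however the other parts behave.

\begin{lemma}
\label{lem:detect}
Let $e$ be uniform in the unit ball of $\R^s$, and let $z=w+\gamma e$. If $F(w)>0$, then $\E_e[V(\delta_1z)]\ge L\rho\delta_1$.
\end{lemma}
\begin{proof}
Choose $j$ with $w\notin C_j$. Say that a part \emph{exits} if its cone contains $b$ but not $b+\delta_1z$, and that it \emph{enters} in the opposite case. If $j$ exits and no part enters, the loss strictly increases.

\emph{Part $j$ exits with probability at least $2L\rho\delta_1$.} Put $\sigma=\gamma/(4\sqrt{\bn})$, so that $q=e^{-\delta_1\sigma/2}$. Let $C^-=\{y:B(y,\delta_1\sigma)\subseteq C_j\}$ and $p_i=\Pr(\bu+i\delta_1w\in C_j)$. Since $i\delta_1w\notin C_j$, we have $p_i\le1/2$. Inequality \eqref{eq:iso} and the bound $(\ln\Phi)'\ge1/2$ on $(-\infty,0]$ give $\Pr(\bu+i\delta_1w\in C^-)\le qp_i$. The geometric weights make the resulting sum telescope:
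\[
\Pr(b\in C_j,\ b+\delta_1w\notin C^-)\ge\sum_{i\ge0}(1-q)q^i(p_i-qp_{i+1})=(1-q)p_0\ge\frac{\delta_1\sigma\omega}{4}.
\]
If $b+\delta_1w\notin C^-$, then some $y\notin C_j$ lies within distance $\delta_1\sigma$ of it. Choose a unit vector $a$ with $a^\top(y'-y)<0$ for all $y'\in C_j$. Then $b+\delta_1z\notin C_j$ whenever $a^\top e\ge\sigma/\gamma$. The variable $a^\top e$ is symmetric and has density at most $\sqrt s$, so this happens with probability at least $1/4$. The exit probability is thus at least $\delta_1\sigma\omega/16=2L\rho\delta_1$.

\emph{Part $j$ exits and a given part $l$ enters with probability at most $\delta_1^2/\gamma$.} Fix $z$, which has $\norm z\le2$, and fix the integer $i$. If $z$ is a multiple of $w^\ast$, the event is empty. Otherwise define $\psi_j(y)=\inf\{t:y+tw^\ast\in C_j\}$, and define $\psi_l$ likewise. These functions are convex, and they are finite and $1/\gamma$-Lipschitz by \eqref{eq:margin}. Moreover, $y+tw^\ast\in C_j$ if and only if $\psi_j(y)<t$.

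On a plane $b=b_0+\alpha z+tw^\ast$, put $g_j(\alpha)=\psi_j(b_0+\alpha z)$ and $g_l(\alpha)=\psi_l(b_0+\alpha z)$. The event becomes
\[
g_j(\alpha)<t\le g_j(\alpha+\delta_1),\qquad g_l(\alpha+\delta_1)<t\le g_l(\alpha).
\]
Suppose that it contains $(\alpha,t)$ and $(\alpha',t')$ with $\alpha'\ge\alpha+\delta_1$. By convexity, $g_j$ increases on $[\alpha+\delta_1,\infty)$ and $g_l$ decreases on $(-\infty,\alpha']$. This gives both
\[
t'>g_j(\alpha')\ge g_j(\alpha+\delta_1)\ge t\qquad\text{and}\qquad t>g_l(\alpha+\delta_1)\ge g_l(\alpha')\ge t',
\]
a contradiction. So $\alpha$ is confined to an interval of length $\delta_1$. For each $\alpha$, the Lipschitz bound confines $t$ to an interval of length $2\delta_1/\gamma$. As $\norm z\norm{w^\ast}\le2$, the event has area at most $4\delta_1^2/\gamma$ in the plane. The conditional density of $b$ on each such plane is at most $1/(2\pi)$, which proves the claim.

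Summing over $l$, the loss increases with probability at least $2L\rho\delta_1-L\delta_1^2/\gamma=L\rho\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parts}]
Let $\ell=\ln(\delta_1/\delta_0)=\ln(6/(\rho\epsilon))$ and $\kappa=L\rho\delta_1$, and define
\[
H(d)=\frac1\ell\int_{\delta_0}^{\delta_1}V(\delta d)\,\frac{\mathrm d\delta}{\delta},\qquad \bar H(w')=\E_e[H(w'+\gamma e)].
\]
Let $A$ be the event that the algorithm updates. For Lipschitz $H$, the gradient of the ball average is $\nabla\bar H(w)=\frac s\gamma\E_v[H(w+\gamma v)v]$, with $v$ uniform on the unit sphere \cite{FlaxmanETAL:05}. Hence $\nabla\bar H(w)=\E[\one_A\frac s\gamma v]$. With $z=w+\gamma e$ and $0<\theta<1$, property \eqref{eq:mono} gives
\[
\bar H(w+\theta(w^\ast-w))=\E_e\big[H\big((1-\theta)z+\theta(w^\ast+\gamma e)\big)\big]\le\E_e\big[H((1-\theta)z)\big].
\]
The two sides agree at $\theta=0$. In $H((1-\theta)z)$, the factor $1-\theta$ only rescales the limits of integration. Comparing derivatives at $\theta=0$ therefore yields
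\[
\nabla\bar H(w)^\top(w-w^\ast)\ge\frac1\ell\,\E_e\big[V(\delta_1z)-V(\delta_0z)\big]\ge\frac\kappa\ell\Big(\one\{F(w)>0\}-\frac\epsilon3\Big).
\]
The last step uses Lemma~\ref{lem:detect} and the bound $V(\delta_0z)\le2L\delta_0=\kappa\epsilon/3$ from \eqref{eq:lip}.

Property \eqref{eq:lip} also gives $\Pr(A)\le2L\,\E[\delta]\le2L\delta_1/\ell$. The expected squared length of the step is thus at most $h^2\frac{\bn^2}{\gamma^2}\cdot\frac{2L\delta_1}{\ell}=\frac{2h\kappa\epsilon}{3\ell}$. Together these bounds give
\[
\E\norm{w_{k+1}-w^\ast}^2\le\norm{w_k-w^\ast}^2-\frac{2h\kappa}{\ell}\Big(\one\{F(w_k,x_k)>0\}-\frac{2\epsilon}3\Big).
\]
Summing over $k<N$ shows that
\[
\frac1N\sum_{k<N}\Pr(F(w_k,x_k)>0)\le\frac{2\epsilon}3+\frac{\ell}{2h\kappa N}.
\]
The right-hand side is at most $\epsilon$ for $N\ge N_0:=9\ell\bn^2/(2L\rho^3\gamma^3\epsilon^2)$. Substituting the value of $\rho$ gives the stated bound.
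\end{proof}

\end{document}
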